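\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{epigraph}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
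\newcommand{\mW}{\mathbf{W}}

\title{Jacobian Bounds for Sphere Retraction Normalizations\\ by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sphere Retraction Normalization (SpheretNorm) replaces the addition in a residual connection by a step along a hypersphere. Its main stability guarantee, due to Zhang, Su, Huang and Sun, places the Jacobian of each block near an explicit rotation-like matrix and thereby bounds the singular values of the whole network. The original proof computes this Jacobian in full, estimates it term by term, and needs a second calculation when the update vanishes. We give a short proof that avoids both calculations. One trigonometric identity shows that a block is Lipschitz in the output of its sublayer, and the rotation-like matrix turns out to be the Jacobian of the same block with its sublayer frozen. Comparing the two blocks gives the theorem. The argument has no case distinction, and it lowers the coefficient $2$ in the original bound to the optimal value $1$.
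\end{abstract}

\epigraph{``Simplify, simplify.''}{--- Henry David Thoreau}

\section{Introduction}
A deep network must transmit both activations and gradients through many layers. Residual connections~\citep{he2016} help with this, but leave the size of the hidden state uncontrolled. Geodesic Normalization (GeoNorm)~\citep{zheng2026} fixes that size by moving the state along great circles. \citet{zhang2026} extend GeoNorm to $p$-SpheretNorm, in which an update of relative size $\beta$ turns the state through the angle $p\arctan(\beta/p)$.

Their theory has two central statements. Their Proposition~5 identifies the update as a second-order retraction and lists its special cases. Their Proposition~6 bounds the Jacobians of one block and of a stack of blocks. We regard the latter as the main theorem, since it carries the stability analysis and has the longest proof, but we prove both in full.

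The original proof of the Jacobian bounds \citep[Appendix~D.7]{zhang2026} follows the chain rule through the block. It differentiates the radial coefficient of the sublayer, the tangent update, its length, the relative step, the angle and the unit direction. The results are assembled into a four-term matrix, whose two error terms are estimated separately. The length of the update is not differentiable at zero, so that case has a derivation of its own. Yet the conclusion only asserts that two matrices are close, which suggests a question: \emph{can the bound be obtained without computing the Jacobian of the block?}

It can. Both matrices are Jacobians of SpheretNorm blocks, one with the given sublayer and one with a frozen sublayer. We bound the distance between the \emph{outputs} of these two blocks and then pass to difference quotients.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the layer-wise and depth-wise Jacobian bounds from one chord inequality and one use of the product rule. The angle and the unit direction are never differentiated with respect to the hidden state, and a zero update needs no separate treatment.
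\item The same argument improves the error bound from $|\alpha|(2\norm{\mB}+\eta)$ to $|\alpha|(\norm{\mB}+\eta)$, in the notation of Section~\ref{sec:analysis}. Neither coefficient can be lowered further.
\end{enumerate}

\section{Related Work}
\paragraph{Residual Connections on Manifolds.}
\citet{katsman2023} build residual networks from Riemannian exponential maps, and \citet{zheng2026} use the spherical exponential map in Transformers. Retractions, including the projective and stereographic ones, are treated by \citet{absil2008} and \citet{absil2012}. The $p$-angular family, the decomposition $\mJ=\mQ+\mE$ and the statements reproved here belong to \citet{zhang2026}. We also borrow their device of writing the retraction through functions of the squared step size, and the routine passage from $\norm{\mE}$ to singular values is the same as theirs. We know of no other proof of their Jacobian bounds.

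\paragraph{Comparison Geometry.}
The exponential map of a sphere does not increase distances. This is a classical instance of Rauch--Toponogov comparison~\citep{cheeger1975}, used recently for optimization by \citet[Lemma~B.7]{graldi2026}. We need a chordal version, which we derive from the equally classical law of haversines. No novelty is claimed for that inequality.

\paragraph{Geometric Integrators.}
\citet{ghirardelli2025} study the stability of the geodesic Euler step through explicit Jacobi fields. On a fixed sphere that step is GeoNorm, and our comparison parallels the splitting of a Jacobi field into the parts due to its initial value and its initial derivative. Freezing the coefficients of a vector field is familiar from \citet{crouch1993}. What we add is a frozen sublayer whose block has Jacobian exactly $\mQ$, for every $p$ and in all ambient directions, and the comparison proof that results.

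\section{Background and Preliminary}
Let $d\ge2$. We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\mP_{\vx}=\mI-\vx\vx^\top/\norm{\vx}^2$ for the orthogonal projection onto $\vx^\perp$, where $\vx\in\mathbb{R}^d\setminus\{\mathbf{0}\}$.

\paragraph{Retractions.}
A smooth map $\cR$ from the tangent bundle of the sphere $\mathbb{S}^{d-1}_r$ to the sphere is a \emph{second-order retraction} if each curve $t\mapsto\cR_{\vh}(t\vv)$ starts at $\vh$ with velocity $\vv$ and with acceleration parallel to $\vh$. Proj-SpheretNorm and Cay-SpheretNorm use, respectively,
\[
\cR^{\mathrm{Proj}}_{\vh}(\vv)=r\frac{\vh+\vv}{\norm{\vh+\vv}},\qquad
\cR^{\mathrm{Cay}}_{\vh}(\vv)=\bigl(\mI-\tfrac12\mW\bigr)^{-1}\bigl(\mI+\tfrac12\mW\bigr)\vh,
\]
where $\mW=(\vv\vh^\top-\vh\vv^\top)/r^2$.

\begin{definition}[$p$-SpheretNorm~\citep{zhang2026}]
For $0<p<\infty$ let $\varphi(t)=p\arctan(t/p)$, and for $p=\infty$ let $\varphi(t)=t$. For $\vv\perp\vx$ and $\rho=\norm{\vv}/\norm{\vx}$, put
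\begin{equation}\label{eq:R}
\cR_{\vx}(\vv)=\cos\varphi(\rho)\,\vx+\frac{\sin\varphi(\rho)}{\rho}\,\vv,
\qquad \cR_{\vx}(\mathbf{0})=\vx.
\end{equation}
The \emph{block} with sublayer $\cF:\mathbb{R}^d\to\mathbb{R}^d$ and step size $\alpha\in\mathbb{R}$ is
\begin{equation}\label{eq:T}
\cT_{\cF}(\vx)=\cR_{\vx}\bigl(\alpha\mP_{\vx}\cF(\vx)\bigr).
\end{equation}
\end{definition}

For $p=\infty$, these are the exponential map and GeoNorm. For every $p$, the function $\varphi$ is odd and $1$-Lipschitz.

\section{Proposed Method}\label{sec:method}
\subsection{The Frozen Sublayer}
Fix a state $\vh$ of norm $r>0$, and split the output of the sublayer there as $\cF(\vh)=c\vh+\vz$ with $\vz\perp\vh$.

\begin{definition}[Frozen sublayer]\label{def:frozen}
With $c$, $\vz$ and $r$ held constant, let
\[
\cF^{\circ}(\vx)=c\,\vx+\frac{\norm{\vx}}{r}\,\vz.
\]
\end{definition}

This map agrees with $\cF$ at $\vh$. Its first term is removed by the projection in Eq.~\eqref{eq:T}. Its second term scales with the input, which makes the angle of the frozen block stationary at $\vh$. We can therefore treat that angle as a constant when we differentiate the frozen block.

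\subsection{Analysis}\label{sec:analysis}
We state the retraction property first and the Jacobian bounds second, and then record two by-products of the proof.

\paragraph{The angular family.}
The first statement is Proposition~5 of \citet{zhang2026}, together with its local expansion.

\begin{proposition}[Retraction property and special cases]\label{prop:retraction}
For each $p$, Eq.~\eqref{eq:R} gives a smooth second-order retraction on $\mathbb{S}^{d-1}_r$, and
\begin{equation}\label{eq:expansion}
\cR_{\vh}(t\vv)=\vh+t\vv-\frac{t^2\norm{\vv}^2}{2r^2}\vh+\cO(t^3).
\end{equation}
It equals $\cR^{\mathrm{Proj}}$ for $p=1$ and $\cR^{\mathrm{Cay}}$ for $p=2$. The point $\cR_{\vh}(\vv)$ tends to $\exp_{\vh}(\vv)$ as $p\to\infty$ and to $\vh$ as $p\to0^+$.
\end{proposition}

See Appendix~\ref{app:retraction} for the proof.

\paragraph{Jacobian conditioning.}
Let $\vh_1\ne\mathbf{0}$ and $\vh_{l+1}=\cT_{\cF_l}(\vh_l)$ for $l=1,\dots,L$, where block $l$ has step size $\alpha_l$ and $\cF_l$ is differentiable at $\vh_l$. Write $\cF_l(\vh_l)=c_l\vh_l+\vz_l$ with $\vz_l\perp\vh_l$, and set
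\begin{gather*}
r_l=\norm{\vh_l},\quad s_l=\norm{\vz_l},\quad \eta_l=s_l/r_l,\quad
\beta_l=\alpha_l\eta_l,\quad\theta_l=\varphi(\beta_l),\\
\mB_l=D\cF_l(\vh_l)-c_l\mI,\qquad
\mQ_l=\cos\theta_l\,\mI+\frac{\sin\theta_l}{r_ls_l}\bigl(\vz_l\vh_l^\top-\vh_l\vz_l^\top\bigr),
\end{gather*}
with $\mQ_l=\mI$ if $s_l=0$. Let $\mJ_l=D\cT_{\cF_l}(\vh_l)$ be the $d\times d$ Jacobian of block $l$, and let $\mG_L=\mJ_L\cdots\mJ_1$ be that of the stack.

\begin{proposition}[Jacobian bounds]\label{prop:jacobian}
Put $\delta_l=|\alpha_l|(\norm{\mB_l}+\eta_l)$ and $m_l=\max\{0,|\cos\theta_l|-\delta_l\}$. Then $\mJ_l=\mQ_l+\mE_l$, where
\[
\norm{\mQ_l}=1,\qquad\sigma_{\min}(\mQ_l)\ge|\cos\theta_l|,\qquad\norm{\mE_l}\le\delta_l.
\]
Hence $\sigma_{\max}(\mJ_l)\le1+\delta_l$ and $\sigma_{\min}(\mJ_l)\ge m_l$, and
\[
\sigma_{\max}(\mG_L)\le\exp\Bigl(\sum_{l=1}^L\delta_l\Bigr),\qquad
\sigma_{\min}(\mG_L)\ge\prod_{l=1}^Lm_l.
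\]
\end{proposition}

Appendix~\ref{app:jacobian} contains the proof. Proposition~6 of \citet{zhang2026} is this statement with $\Delta_l=|\alpha_l|(2\norm{\mB_l}+\eta_l)$ in place of $\delta_l$. Since $\delta_l\le\Delta_l$, all of their bounds follow, including those for $s_l=0$. Their factor $2$ arises from adding the norms of two error terms with orthogonal ranges, whereas the comparison never splits the error. Appendix~\ref{app:sharp} shows that both coefficients in the bound on $\norm{\mE_l}$ are now optimal.

\paragraph{Clamped angles.}
For $p>1$, the implementation of \citet{zhang2026} clamps the angle at some $\theta_{\max}>0$. Our proof needs only that $\varphi$ is odd and $1$-Lipschitz, and that the two coefficients in Eq.~\eqref{eq:R} are differentiable functions of $\rho^2$ at $\beta_l^2$. Clamping $\varphi$ to $[-\theta_{\max},\theta_{\max}]$ preserves these properties unless the unclamped angle is exactly $\pm\theta_{\max}$. Away from that threshold, Proposition~\ref{prop:jacobian} thus holds for the clamped block as well, with $\theta_l$ the clamped angle.

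\section{Limitations}
The comparison bounds $\mE_l$ without giving a closed form for it. The theorem does not call for one, but a reader who needs its entries should consult \citet[Appendix~D.7]{zhang2026}. The new idea concerns Proposition~\ref{prop:jacobian}; our proof of Proposition~\ref{prop:retraction} only condenses an argument that was already elementary. The bounds are worst-case estimates, and we make no claim about training loss.

\section{Conclusion and Future Work}
The Jacobian bounds for SpheretNorm rest on two facts: the retraction does not increase distances, and the frozen block has Jacobian $\mQ$. It would be interesting to find equally convenient frozen sublayers for hidden states on Stiefel or Grassmann manifolds, where direct differentiation is more laborious.

\appendix
\section{Technical Proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:retraction}}\label{app:retraction}

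\paragraph{Smoothness and order.}
We have $\varphi(t)=t\,g(t^2)$, where $g(y)=\int_0^1(1+\tau^2y/p^2)^{-1}\,\mathrm{d}\tau$ is smooth for $y>-p^2$ and $g(0)=1$. (For $p=\infty$, take $g\equiv1$.) Since $\cos w$ and $(\sin w)/w$ are everywhere convergent power series in $w^2$, there are smooth functions $a,b$ on $(-p^2,\infty)$ with
\begin{equation}\label{eq:ab}
\cos\varphi(t)=a(t^2),\qquad\sin\varphi(t)=t\,b(t^2),\qquad
\cR_{\vx}(\vv)=a(\rho^2)\,\vx+b(\rho^2)\,\vv.
\end{equation}
As $\rho^2=\norm{\vv}^2/\norm{\vx}^2$, the last expression is smooth in $(\vx,\vv)$ for $\vx\ne\mathbf{0}$. By Pythagoras, $\norm{\cR_{\vx}(\vv)}=\norm{\vx}$. The same series give $a(y)=1-y/2+\cO(y^2)$ and $b(y)=1+\cO(y)$. This yields Eq.~\eqref{eq:expansion}, and hence the second-order retraction property.

\paragraph{Special cases.}
All the maps send $\vv=\mathbf{0}$ to $\vh$. For $\vv\ne\mathbf{0}$, identify $\operatorname{span}\{\vh,\vv\}$ with $\mathbb{C}$ by the linear similarity $\vh\mapsto1$, $\vv\mapsto i\rho$. Then $\cR_{\vh}(\vv)$ becomes $e^{i\varphi(\rho)}$. Since $\mW\vh=\vv$ and $\mW\vv=-\rho^2\vh$, the matrix $\mW$ acts as multiplication by $i\rho$. The projection and Cayley retractions therefore become
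\[
\frac{1+i\rho}{|1+i\rho|}=e^{i\arctan\rho},\qquad
\frac{1+i\rho/2}{1-i\rho/2}=e^{2i\arctan(\rho/2)},
\]
which are the cases $p=1$ and $p=2$. Finally, $p\arctan(\rho/p)$ tends to $\rho$ as $p\to\infty$ and to $0$ as $p\to0^+$. \qed

\subsection{Proof of Proposition~\ref{prop:jacobian}}\label{app:jacobian}

Drop the index $l$. Write $\vh=r\ve$ and $\vz=s\vu$ with $\ve,\vu$ orthonormal; if $s=0$, any unit vector $\vu\perp\ve$ will do. Then
\[
\mQ=\cos\theta\,\mI+\sin\theta\,\mK,\qquad
\mK=\vu\ve^\top-\ve\vu^\top,\qquad
\cF^\circ(\vx)=c\vx+\eta\norm{\vx}\vu.
\]
By Eq.~\eqref{eq:ab}, both $\cT_{\cF}$ and $\cT_{\cF^\circ}$ are differentiable at $\vh$.

\paragraph{The retraction does not increase distances.}
We claim that $\norm{\cR_{\vx}(\vv_1)-\cR_{\vx}(\vv_2)}\le\norm{\vv_1-\vv_2}$ for $\vv_1,\vv_2\perp\vx$. By scaling, assume $\norm{\vx}=1$. Write $\vv_j=\rho_j\vu_j$ with $\rho_j\ge0$ and unit vectors $\vu_j\perp\vx$, and let $\varphi_j=\varphi(\rho_j)$. Expanding the squares gives
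\begin{align*}
\norm{\cR_{\vx}(\vv_1)-\cR_{\vx}(\vv_2)}^2
&=4\sin^2\frac{\varphi_1-\varphi_2}{2}+\sin\varphi_1\sin\varphi_2\,\norm{\vu_1-\vu_2}^2\\
&\le(\rho_1-\rho_2)^2+\rho_1\rho_2\,\norm{\vu_1-\vu_2}^2
=\norm{\vv_1-\vv_2}^2,
\end{align*}
because $|\sin w|\le|w|$ and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. As $\norm{\mP_{\vx}}\le1$, it follows that
\begin{equation}\label{eq:compare}
\norm{\cT_{\cF}(\vx)-\cT_{\cF^\circ}(\vx)}\le|\alpha|\,\norm{\cF(\vx)-\cF^\circ(\vx)}
\qquad\text{for all }\vx\ne\mathbf{0}.
\end{equation}

\paragraph{The frozen block has Jacobian $\mQ$.}
Its tangent step $\vv(\vx)=\alpha\mP_{\vx}\cF^\circ(\vx)$ and the squared relative size of that step are
\[
\vv(\vx)=\beta\Bigl(\norm{\vx}\vu-(\vu^\top\vx)\frac{\vx}{\norm{\vx}}\Bigr),\qquad
\rho(\vx)^2=\beta^2\Bigl(1-\frac{(\vu^\top\vx)^2}{\norm{\vx}^2}\Bigr).
\]
Since $\vu^\top\vh=0$, we have $D\vv(\vh)=\beta\mK$, while $\rho^2$ has value $\beta^2$ and derivative zero at $\vh$. By Eq.~\eqref{eq:ab},
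\[
D\cT_{\cF^\circ}(\vh)=a(\beta^2)\,\mI+b(\beta^2)\,\beta\mK=\mQ.
\]

\paragraph{Comparison.}
Both sides of Eq.~\eqref{eq:compare} vanish at $\vx=\vh$, and $D(\cF-\cF^\circ)(\vh)=\mB-\eta\vu\ve^\top$. For $\vxi\in\mathbb{R}^d$, put $\vx=\vh+t\vxi$, divide by $|t|$, and let $t\to0$:
\[
\norm{(\mJ-\mQ)\vxi}\le|\alpha|\,\norm{(\mB-\eta\vu\ve^\top)\vxi}\le\delta\,\norm{\vxi}.
\]
Thus $\norm{\mE}\le\delta$.

\paragraph{Singular values.}
The matrix $\mQ$ rotates $\operatorname{span}\{\ve,\vu\}$ by $\theta$ and multiplies its orthogonal complement by $\cos\theta$. So $\norm{\mQ}=1$ and $\sigma_{\min}(\mQ)\ge|\cos\theta|$. The triangle inequality now gives $m\norm{\vxi}\le\norm{\mJ\vxi}\le(1+\delta)\norm{\vxi}$. Applying this to each block in turn, with $1+\delta_l\le\exp(\delta_l)$, proves the bounds for $\mG_L$. \qed

\subsection{The Coefficients Are Optimal}\label{app:sharp}

Fix $p$, $\mu\ge0$, $\eta>0$ and orthonormal vectors $\ve,\vu$. Take $\vh=\ve$ and
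$\cF(\vx)=\bigl(\eta+\mu-\mu\,\ve^\top\vx\bigr)\vu$, so that $c=0$, $\vz=\eta\vu$ and $\norm{\mB}=\mu$. For $t>0$,
\[
\cT_{\cF}(t\ve)=t\bigl(\cos\psi(t)\,\ve+\sin\psi(t)\,\vu\bigr),\qquad
\psi(t)=\varphi\Bigl(\frac{\alpha(\eta+\mu)}{t}-\alpha\mu\Bigr).
\]
Differentiating at $t=1$ and subtracting $\mQ\ve=\cos\theta\,\ve+\sin\theta\,\vu$ gives
\[
\norm{\mE\ve}=|\psi'(1)|=\varphi'(\alpha\eta)\,\delta.
\]
Since $\varphi'(0)=1$, we get $\norm{\mE}/\delta\to1$ as $\alpha\to0$. The ratio $\mu/\eta$ is arbitrary, so a bound $\norm{\mE}\le|\alpha|(C_1\norm{\mB}+C_2\eta)$ can hold for all blocks only if $C_1\ge1$ and $C_2\ge1$.

\end{document}
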